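# On the Duality between Degraded Message Sets and Unidirectional Destination Cooperation:

Claude

*Autonomous unpublished manuscript*

## Capacity Regions of K-User Gaussian Cognitive Radio Channels to Within a Logarithmic Factor and Gap

*Abstract*—Reversing every link of a $K$-user Gaussian interference channel with degraded message sets (IC-DMS) gives an interference channel with unlimited unidirectional destination cooperation (IC-UDC). We study this pair for real gains, with one antenna per user at the non-cooperating end. For all gains and powers, one explicit polytope describes both capacity regions to within a factor $4\lceil\log K\rceil+12$ and $2\log K+6$ bits per user, and the two sum capacities differ by at most $\frac K2\log 2K$ bits. The resulting duality is optimal up to a factor $O(\log\log K)$: for certain single-antenna channels with integer gains, the symmetric degrees of freedom of the IC-DMS exceed those of the IC-UDC by a factor $\Omega(\log K/\log\log K)$. The two degrees-of-freedom regions always coincide for $K\le3$, and they can differ for $K=4$.

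## I. Introduction

A cognitive user can help a primary user at either end of a channel. Its sender may know the primary message, as in the interference channel with degraded message sets (IC-DMS) [2], [3]. Alternatively, its receiver may relay observations to the primary receiver, which is unidirectional destination cooperation (UDC). Chu [1] combined these two mechanisms in one channel and pointed to the *reversibility* between source and destination cooperation found in [5], [6]. The two mechanisms are in fact mirror images: when all links are reversed, each becomes the other. This paper asks whether they are worth the same.

Several results suggest that they are. The vector Gaussian broadcast and multiple access channels have the same capacity region under a sum power constraint [8], [9]. For two users, reversal preserves the sum capacity with in-band cooperation [5], and the capacity region with conferencing [7], to within constant gaps. It preserves the rates of linear codes in linear deterministic networks [10], and the degrees of freedom of one-shot linear alignment with message sharing [11]. On the other hand, some wired networks are solvable while their reverses are not [12], [13].

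Much less is known about capacity with many users. The $K$-user IC-DMS, in which sender $k$ knows the first $k$ messages, was studied by Maamari, Tuninetti and Devroye [4]. They gave an outer bound and found the sum capacity of the *symmetric* Gaussian channel to within a constant gap. For the entire region, with arbitrary $K$ and arbitrary gains, we know of no earlier guarantee of smaller order than the factor $K$ of time sharing.

In this paper, we compare the two channels over all codes. Reversal preserves the sum capacity of every set of users to within a constant gap. It preserves the whole region to within a factor $O(\log K)$ and $O(\log K)$ bits per user, because both regions are that close to the same polytope (Theorem 1). The factor cannot be made smaller than order $\log K/\log\log K$ (Theorem 2). In degrees of freedom, exact duality first fails at four users (Theorem 3).

The coding scheme divides the users into priority classes. Each user thins its constellation until its interference at every receiver of higher priority is predictable modulo an integer. This is a form of lattice alignment (compare [14]), and it makes the classes nearly independent of one another. The converse arranges the users in a binary tree and shows that the entropy of the interference must grow at every level. Sumset inequalities were applied to interference channels with rational gains in [15], [16], and our examples use digit constellations as in [15], [17].

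Section II defines the channels. Section III proves the approximate capacity theorem. Section IV treats two special cases that show its limits, and Section V concludes.

## II. Notations and Channel Model

### A. Notations

Logarithms have base 2. We write $R(S)=\sum_{k\in S}R_k$ and $x^+=\max(x,0)$. The latter, and subtraction of a scalar, act on vectors coordinatewise. Subscripts such as $X_{<k}$, $Y_{\ge k}$ and $Y_A$ denote subtuples. In converse proofs, signals stand for whole blocks of length $n$.

We use the maximum-entropy bound $H(A)\le\frac12\log2\pi e(\operatorname{Var}A+\frac1{12})$ for integer-valued $A$. In particular, $H(\lfloor Z\rfloor)\le3$ when $Z$ is a centered Gaussian of variance at most 1.

### B. Channel Model

Let $\mathbf H$ be a real $K\times M$ matrix with rows $\mathbf h_k^T$. Its columns form $K$ consecutive blocks of sizes $M_1,\dots,M_K\ge1$. Let $\Pi_k$ be the coordinate projection of $\mathbb R^M$ onto blocks $k,\dots,K$. The messages $W_1,\dots,W_K$ are independent and uniform. All noises are independent $\mathcal N(0,1)$, and each sender has average power at most $P$.

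*Definition 1:* In the IC-DMS, sender $k$ has $M_k$ antennas and its input $X_k$ is a function of $(W_1,\dots,W_k)$. With $X=(X_1,\dots,X_K)$, receiver $k$ decodes $W_k$ from
$$Y_k=\mathbf h_k^TX+Z_k. \tag{1}$$

*Definition 2:* In the IC-UDC, sender $k$ has one antenna and its input $X_k$ is a function of $W_k$. The output is
$$Y=(Y_1,\dots,Y_K)=\sum_k\mathbf h_kX_k+Z,\qquad Y_k\in\mathbb R^{M_k}. \tag{2}$$
Receiver $k$ decodes $W_k$ from $Y_{\ge k}$.

*Definition 3:* The capacity regions $\mathcal C_{\rm DMS}$ and $\mathcal C_{\rm UDC}$ are the closures of the sets of rate vectors achievable with vanishing average error probability. The degrees-of-freedom regions $\mathcal D_{\rm DMS}$ and $\mathcal D_{\rm UDC}$ consist of the limits of $R/(\frac12\log P)$ along sequences $P\to\infty$, with $R$ in the corresponding capacity region and $\mathbf H$ fixed.

*Remark 1:* Suppose that the receivers in (2) instead relay causally over in-band links, each only to receivers of smaller index, as $X_3$ does in [1]. From the relay-free outputs $Y_{\ge k}$ one can recursively compute every signal seen or sent by receivers $k,\dots,K$. Hence every converse for the IC-UDC applies to such relaying, whatever the link gains.

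## III. An Approximate Capacity Region Common to Both Channels

For $S\subseteq\{1,\dots,K\}$ and $k\in S$, define
$$\Gamma_{k,S}=P^{-1}I+\sum_{i\in S,\ i<k}\Pi_k\mathbf h_i\mathbf h_i^T\Pi_k,\qquad s_k(S)=\mathbf h_k^T\Pi_k\Gamma_{k,S}^{-1}\Pi_k\mathbf h_k,$$
$$g_k(S)=\tfrac12\log\big(1+s_k(S)\big),\qquad f(S)=\sum_{k\in S}g_k(S). \tag{3}$$
Put $g_k(S)=0$ for $k\notin S$.

*Theorem 1:* Let $\rho=4\lceil\log K\rceil+12$ and $\gamma=2\log K+6$. The following hold for every $\mathbf H$ and $P$.

1. Every $R\in\mathcal C_{\rm DMS}\cup\mathcal C_{\rm UDC}$ satisfies
$$R(S)\le f(S)+\tfrac{|S|}2\log K\quad\text{for all }S. \tag{4}$$
2. The maximum of $R(S)$ over $\mathcal C_{\rm UDC}$ equals $f(S)$. Its maximum over $\mathcal C_{\rm DMS}$ is within $\frac{|S|}2\log2K$ of $f(S)$.
3. If $R\ge0$ satisfies (4), then $(R/\rho-\gamma)^+\in\mathcal C_{\rm DMS}\cap\mathcal C_{\rm UDC}$.

In particular, if $R$ is achievable on either channel, then $(R/\rho-\gamma)^+$ is achievable on the other.

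*Proof of parts 1 and 2:* Appendix A proves (4), and proves $R(S)\le f(S)$ for the IC-UDC.

For achievability on the IC-UDC, let the users in $S$ send independent Gaussian codewords. Receiver $k$ has all the observations of the later receivers. It can therefore decode and subtract their signals, and then treat the earlier users as noise. This achieves $g(S)$. It also follows that $f$ is nondecreasing in $S$.

For the IC-DMS, when $s_k(S)>0$, define the beam $\mathbf b_k=\Gamma_{k,S}^{-1}\Pi_k\mathbf h_k/\sqrt{s_k(S)}$. Since $\Gamma_{k,S}$ commutes with $\Pi_k$, and $\mathbf b_k^T\Gamma_{k,S}\mathbf b_k=1$, we have
$$\Pi_k\mathbf b_k=\mathbf b_k,\qquad \mathbf h_k^T\mathbf b_k=\sqrt{s_k(S)},\qquad \frac{\|\mathbf b_k\|^2}P+\sum_{i\in S,\ i<k}(\mathbf h_i^T\mathbf b_k)^2=1. \tag{5}$$
Send $X=\sum_k\mathbf b_kU_k$, where $U_k$ is a Gaussian stream of power $1/K$ that is dirty-paper coded against the earlier streams [21]. Only senders that know $W_1,\dots,W_k$ transmit $U_k$, and the total power is at most $P$. By (5), the later streams reach receiver $k$ with total power at most 1. User $k$ thus obtains at least
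$$\tfrac12\log\big(1+s_k(S)/(2K)\big)\ge g_k(S)-\tfrac12\log2K .\qquad ∎$$

Part 3 rests on the following lemma. It lets several sets of users operate at once, each paying only for the sets of higher priority.

*Lemma 1:* Let $S_1,\dots,S_L$ be disjoint sets of users. Put
$$y_k=g_k(S_\ell)-2\sum_{i<\ell}f(S_i)\quad\text{for }k\in S_\ell, \tag{6}$$
and $y_k=0$ for all other $k$. Then $(y-\gamma')^+\in\mathcal C_{\rm DMS}\cap\mathcal C_{\rm UDC}$, where $\gamma'=2\log K+\frac{11}2$.

*Proof:* We say that $S_i$ has higher priority than $S_\ell$ when $i<\ell$. For $k\in S_\ell$, let $s_k$, $g_k$ and $\mathbf b_k$ be computed with $S=S_\ell$.

If $\sqrt{s_k}<K$, then $g_k\le\log K+\frac12$ and no positive rate is claimed. The streams of these users, and of users in no class, are omitted from now on. For every remaining user, let $q_k=\lfloor\sqrt{s_k}/K\rfloor$. Then
$$g_k-\log K-\tfrac32\le\log q_k\le g_k. \tag{7}$$
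Let the $U_k$ be independent and uniform on $\{0,\dots,q_k-1\}$.

**Transmission:** On the IC-DMS, send $X=\sum_k\mathbf b_kU_k/\sqrt{s_k}$ and put $T_k=Y_k$. On the IC-UDC, send $X_k=\sqrt P\,U_k/\sqrt{s_k}$ and put $T_k=\mathbf b_k^TY/\sqrt P$, which is a function of $Y_{\ge k}$. By (5), every input symbol has norm at most $\sqrt P$. In both channels,
$$T_k=U_k+\sum_{j\ne k}c_{kj}U_j+N_k, \tag{8}$$
where $N_k$ is a centered Gaussian of variance at most 1. The coefficient $c_{kj}$ is $\mathbf h_k^T\mathbf b_j/\sqrt{s_j}$ in the IC-DMS and $\mathbf b_k^T\mathbf h_j/\sqrt{s_j}$ in the IC-UDC.

Let $\mathcal P_k=\{j:j<k\}$ in the IC-DMS and $\mathcal P_k=\{j:j>k\}$ in the IC-UDC. These are the users whose signals will be removed by binning or by decoding. For the others, (5) gives
$$|c_{kj}U_j|<1\quad\text{if $j\notin\mathcal P_k\cup\{k\}$ is in the same class as $k$}. \tag{9}$$

**Codebook Construction:** Whenever $k$ has higher priority than $j$, define
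$$Q_{kj}=\lfloor c_{kj}U_j\rfloor \bmod q_k .$$
Let $Q$ be the collection of all these labels. We use $Q$ as a time-sharing variable known to every terminal. Each label depends on a single $U_j$, so the $U_j$ remain independent given $Q$.

Let $F_k$ be the sum of $\log q_j$ over the users $j$ of higher priority than $k$. The labels that depend on $U_k$ take at most $2^{F_k}$ joint values. Therefore
$$H(U_k|Q)\ge\log q_k-F_k. \tag{10}$$
Finally, define
$$V_k=\Big(U_k+\sum_{j\in\mathcal P_k}\lfloor c_{kj}U_j\rfloor\Big)\bmod q_k,\qquad \hat Y_k=\lfloor T_k\rfloor\bmod q_k.$$

**Encoding and Decoding:** The IC-DMS uses successive Gel'fand–Pinsker binning of the $V_k$. The IC-UDC uses successive decoding of the $U_k$. Appendix B shows that both channels achieve the positive parts of
$$r_k=H(U_k|Q)-H(V_k|\hat Y_k,Q). \tag{11}$$

**Rate Analysis:** By (8),
$$\hat Y_k-V_k\equiv\sum_{j\notin\mathcal P_k\cup\{k\}}\lfloor c_{kj}U_j\rfloor+\lfloor N_k\rfloor+E_k\pmod{q_k},$$
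where the carry $E_k$ lies in $\{0,\dots,K-1\}$. The sum has three kinds of terms.

- Terms from users of lower priority are determined by $Q$, modulo $q_k$.
- Terms from users of higher priority have joint entropy at most $F_k$.
- Terms from the class of $k$ lie in $\{-1,0\}$ by (9). Their sum with $E_k$ takes at most $2K$ values.

Hence $H(V_k|\hat Y_k,Q)\le F_k+\log2K+3$. Together with (7) and (10), this gives $r_k\ge g_k-2F_k-\gamma'$. For $k\in S_\ell$, (7) also gives $F_k\le\sum_{i<\ell}f(S_i)$. ∎

*Proof of part 3 of Theorem 1:* Put $x=(R-\frac12\log K)^+$. Apply (4) to the support of $x$ within $S$. Since $f$ is nondecreasing, this gives $x(S)\le f(S)$ for every $S$.

Let $\mathcal A$ be the set of nonnegative vectors dominated by a convex combination of the finitely many vectors $y^+$ from Lemma 1. By time sharing and the convexity of $(\cdot)^+$, both channels achieve $(z-\gamma')^+$ for every $z\in\mathcal A$. We show that $x/\rho\in\mathcal A$. This suffices because $\gamma'+\frac{\log K}{2\rho}\le\gamma$.

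By the separating hyperplane theorem, it is enough to find, for each $w\ge0$, a vector $y$ with $w\cdot y\ge w\cdot x/\rho$. We use the familiar device of keeping only well-separated weight classes. For $j\in\mathbb Z$, let
$$J_j=\{k:2^{-j}\le w_k<2^{-j+1}\},$$
and let $m=\lceil\log K\rceil+3$. Since
$$\sum_j2^{-j}f(J_j)\ge\sum_j2^{-j}x(J_j)\ge\tfrac12\,w\cdot x,$$
some residue $a$ modulo $m$ satisfies
$$\Phi:=\sum_{j\equiv a}2^{-j}f(J_j)\ge\frac{w\cdot x}{2m}.$$
Apply Lemma 1 to the nonempty sets $J_j$ with $j\equiv a$, in order of increasing $j$. The users of lower priority than $J_j$ have total weight at most $K2^{-j-m+1}$. By (6),
$$w\cdot y\ge\Phi-2\sum_{j\equiv a}f(J_j)\,K2^{-j-m+1}=\Big(1-\frac{4K}{2^m}\Big)\Phi\ge\frac{w\cdot x}{4m}.$$
Since $\rho=4m$, the proof is complete. ∎

## IV. Two Special Cases of the Channel

We now ask whether the multiplicative factor is necessary. Let $\bar g_k(S)$ and $\bar f(S)$ be the limits of $g_k(S)$ and $f(S)$ divided by $\frac12\log P$. By (3), $\bar g_k(S)\in\{0,1\}$. For $k\in S$, it equals 1 exactly when some vector $\mathbf b=\Pi_k\mathbf b$ satisfies
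$$\mathbf h_k^T\mathbf b\ne0,\qquad\mathbf h_i^T\mathbf b=0\quad\text{for all }i\in S,\ i<k. \tag{12}$$

For finitely supported random variables in $\mathbb Z^n$, write
$$D(A,B)=H(A+B)-H(A)\ge0,$$
evaluated on independent copies of $A$ and $B$. The next two lemmas are proved in Appendix C. The first uses standard entropy calculus [18], [19]. Dilation inequalities with logarithmic constants, such as (14), appear in [16].

*Lemma 2:* For independent $A,B,C$ and integers $j,m\ge1$,
$$D(A,C)\le D(A,B)+D(B,C),\qquad D(A,B+C)\le D(A,B)+D(A,C), \tag{13}$$
$$D(B,2^jB)\le4j\,D(B,B), \tag{14}$$
$$D(A,2^jB)\le2^mD(A,B)+\frac{4j}mH(B_1+\dots+B_{2^m}), \tag{15}$$
where the $B_i$ are independent copies of $B$.

*Lemma 3:* Let $\mathbf H$ have integer entries, let $d\in\mathcal D_{\rm UDC}$, and let $\eta>0$. There exist $n$, $N>0$ and independent finitely supported $\bar X_k\in\mathbb Z^n$ such that, with $\bar Y=\sum_k\mathbf h_k\bar X_k$,
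$$N(d_k-\eta)\le I(\bar X_k;\bar Y_{\ge k})\quad\text{for all }k. \tag{16}$$
Moreover, every integer combination of independent copies of the $\bar X_k$ whose coefficients have absolute sum at most $1/\eta$ has entropy at most $N(1+\eta)$.

By independence, (16) remains true when the mutual information is conditioned on any of the other inputs.

### A. Channels on a Binary Tree

Take a complete binary tree with levels $0,\dots,\Delta$, where $\Delta\ge2$. Its $K=2^{\Delta+1}-1$ nodes are single-antenna users. Number them in postorder: the left subtree, then the right subtree, then the root. For $j\ge1$, let $\lambda=2^j$ and define the IC-DMS by
$$Y_v=\lambda X_v+\sum_{u\text{ a proper ancestor of }v}X_u+Z_v. \tag{17}$$
In the reversed channel, each receiver hears its own sender and all of its descendants.

*Theorem 2:* For the channel (17):

1. If $(d,\dots,d)\in\mathcal D_{\rm UDC}$, then $d\le(8j+2)/\Delta$.
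2. If $j=2\lceil\log\Delta\rceil$, then $(\frac13,\dots,\frac13)\in\mathcal D_{\rm DMS}$.
3. For every $j\ge1$ and every $S$, we have $\bar f(S)\ge|S|/3$.

*Proof:* **Part 1.** Apply Lemma 3 with $\eta\le1/K$. Let $B_v$ be the sum of $\bar X_u$ over the proper descendants $u$ of $v$, and let $T_v=\bar X_v+B_v$. Then $\bar Y_v=\lambda\bar X_v+B_v$.

Consider an internal node $v$ with left child $l$ and right child $r=v-1$. We have $B_v=T_l+T_r$. Define
$$a=H(B_v)-H(B_r),\qquad b=H(B_v)-H(B_l).$$
Adding an independent variable cannot reduce entropy. Hence $D(T_r,T_l)\le a$ and $D(T_l,T_r)\le b$. By (13), $D(T_r,T_r)\le a+b$.

Every node $u>v$ either is an ancestor of $v$ or has a subtree disjoint from that of $v$. Condition on all inputs other than those of the proper descendants of $v$. Then $\bar Y_{\ge r}$ is a function of $(\bar Y_r,B_v)$, and (16) gives
$$\begin{aligned}N(d-\eta)&\le I(\bar X_r;\bar Y_r)+I(\bar X_r;B_v|\bar Y_r)\\&\le\big[H(\bar Y_r)-H(B_r)\big]+\big[H(B_v)-H(T_l)\big].\end{aligned} \tag{18}$$
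The second bracket is at most $b$.

To bound the first, let $T_r'$ be an independent copy of $T_r$. The variable $T_r+\lambda T_r'$ is a copy of $\bar Y_r$ plus an independent term. By (14),
$$H(\bar Y_r)\le H(T_r)+D(T_r,\lambda T_r)\le H(B_v)+4j(a+b).$$
Substituting in (18), we obtain
$$N(d-\eta)\le(4j+1)(a+b). \tag{19}$$

Let $e_i$ be the average of $H(B_v)$ over level $i$. The average of $a+b$ over that level is $2(e_i-e_{i+1})$. Also $e_\Delta=0$ and $e_0\le N(1+\eta)$. Average (19) over each level and sum over $i<\Delta$. This gives
$$\Delta(d-\eta)\le(8j+2)(1+\eta).$$
Now let $\eta\to0$.

**Part 2.** Let $q=2^{\lceil\log\Delta\rceil}$, so that $\lambda=q^2$. Take the largest $L$ with $q^{3L}\le\sqrt P$, and send
$$X_v=\sum_{i=0}^{L-1}x_{v,i}\,q^{3i},$$
with independent digits uniform on $\{0,\dots,q-1\}$. At each position, the digits of the ancestors sum to at most $\Delta(q-1)<\lambda$. Thus no carries occur in base $q^3$, and the noiseless output of receiver $v$ determines every $x_{v,i}$. That output equals $\lfloor Y_v\rfloor-\lfloor Z_v\rfloor$, so
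$$I(X_v;Y_v)\ge L\log q-3.$$
Independent random codebooks therefore give each user $1/3$ degree of freedom.

**Part 3.** Suppose that exactly $m\ge1$ nodes of $S$ have no proper descendant in $S$. Each such node $c$ satisfies (12) with $\mathbf b$ the unit vector $\mathbf e_c$.

Call a node *branching* if both of its child subtrees meet $S$. There are $m-1$ branching nodes. If $c\in S$ has a parent $v$ that is not branching, then $\mathbf b=\mathbf e_c-\mathbf e_v$ satisfies (12), because $\lambda\ne1$. Thus $\bar g_c(S)=0$ for at most $2(m-1)+1$ nodes $c\in S$, and
$$\bar f(S)\ge\max(m,\,|S|-2m+1)\ge|S|/3.\qquad ∎$$

*Corollary 1:* Let $\rho^*(K)$ be the infimum of the numbers $\sigma$ such that $\mathcal D_{\rm DMS}\subseteq\sigma\mathcal D_{\rm UDC}$ and $\mathcal D_{\rm UDC}\subseteq\sigma\mathcal D_{\rm DMS}$ for every $K$-user channel. For $K\ge7$ and $\Delta=\lfloor\log(K+1)\rfloor-1$,
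$$\frac{\Delta}{48\lceil\log\Delta\rceil+6}\le\rho^*(K)\le4\lceil\log K\rceil+12. \tag{20}$$
In particular, $\rho^*(K)=(\log K)^{1-o(1)}$. Moreover, part 3 of Theorem 1 is false for any factor below $\Delta/30$, whatever constant replaces $\gamma$.

*Proof:* The upper bound follows from Theorem 1. For the lower bound, pad the tree with disconnected users and use parts 1 and 2 of Theorem 2. For the last assertion, use parts 1 and 3 with $j=1$. ∎

Thus $\log K$ is the exact order of the worst-case factor between the bound (4) and the IC-UDC. The scheme in part 2 of Theorem 2 uses no message sharing. By Remark 1, the same loss under reversal therefore occurs on this channel for every choice of in-band unidirectional cooperation links.

### B. Channels with at Most Four Users

The lower bound in (20) is informative only for very large $K$. Exact duality fails much earlier.

*Theorem 3:* If $K\le3$, then $\mathcal D_{\rm DMS}=\mathcal D_{\rm UDC}$ for every $\mathbf H$. For the four-user single-antenna channel
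$$\mathbf H=\begin{pmatrix}0&0&0&1\\0&0&1&1\\0&0&1&8\\0&0&0&1\end{pmatrix}, \tag{21}$$
the point $(\frac12,\frac13,\frac13,\frac12)$ lies in $\mathcal D_{\rm DMS}$ but not in $\mathcal D_{\rm UDC}$.

*Proof:* **At most three users.** Let $\mathcal F$ be the family of all subsets of the supports of the vectors $\bar g(S)$. Let $r(S)$ be the largest size of a member of $\mathcal F$ contained in $S$, so that $\bar f(S)\le r(S)$.

By the schemes for part 2 of Theorem 1, both regions contain the convex hull of the indicator vectors of $\mathcal F$. By (4), both lie in
$$\{d\ge0:d(S)\le r(S)\text{ for all }S\}.$$
If $\mathcal F$ is a matroid, these two polytopes coincide by Edmonds' description of the independent-set polytope [22].

Otherwise the exchange axiom fails. On three elements this forces the maximal sets of $\mathcal F$ to be $\{i\}$ and $\{j,k\}$, with $i,j,k$ distinct. The constraints $d_i+d_j\le1$ and $d_i+d_k\le1$ then give
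$$d\le d_i\mathbf 1_{\{i\}}+(1-d_i)\mathbf 1_{\{j,k\}},$$
so the two polytopes again coincide.

**Achievability for (21).** Take the largest $L$ with $64^L\le\sqrt P$. Let $X_3$ and $X_4$ be integers with $2L$ octal digits. For $0\le i<L$, users 1 and 4 supply symbols $\alpha_i,\beta_i\in\{0,\dots,7\}$, and users 2 and 3 supply symbols $\mu_i,\nu_i\in\{0,\dots,3\}$. With $\alpha_{-1}=0$, choose the digits as follows.

| | position $2i+1$ | position $2i$ |
|---|---|---|
| $X_4$ | $\alpha_i$ | $\beta_i$ |
| $X_3$ | $(2\mu_i-\alpha_i)\bmod8$ | $(2\nu_i-\alpha_{i-1})\bmod8$ |

The input $X_3$ does not depend on $W_4$, as required. Without noise, receivers 1 and 4 see $X_4$. Digit $2i+1$ of $X_3+X_4$ is $2\mu_i$ plus a carry of 0 or 1. Digit $2i$ of $X_3+8X_4$ is $2\nu_i$ plus such a carry. Every noiseless output therefore determines the desired symbols. As before, noise costs at most 3 bits, so $(3L,2L,2L,3L)-3$ is achievable for large $P$. This gives the stated point.

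**Converse for (21).** Let $d\in\mathcal D_{\rm UDC}$ have $d_1=d_4=\frac12$. Fix $m\ge1$, and apply Lemma 3 with $\eta\le1/(9\cdot2^m)$. With $T=\bar X_2+8\bar X_3$, the only nonzero outputs are
$$\bar Y_3=\bar X_2+\bar X_3,\qquad\bar Y_4=\bar X_1+T+\bar X_4.$$
By (16) for users 1 and 4,
$$H(\bar X_1)\ge N(\tfrac12-\eta),\qquad H(\bar X_1+T)\le N(\tfrac12+2\eta).$$
Hence $D(\bar X_1,T)\le3\eta N$. For users 2 and 3, the chain rule gives
$$N(d_2+d_3-2\eta)\le I(\bar X_2,\bar X_3;\bar Y_3,\bar X_1+T)\le H(\bar Y_3)+D(\bar X_1,T).$$
If $T'$ is an independent copy of $T$, then $T+8T'$ is a copy of $8\bar Y_3$ plus an independent term. By (13) and (15),
$$\begin{aligned}H(\bar Y_3)&\le H(\bar X_1+T+8T')\le H(\bar X_1+T)+D(\bar X_1,8T)\\&\le N\Big(\tfrac12+2\eta+3\cdot2^m\eta+\tfrac{12(1+\eta)}m\Big).\end{aligned}$$
Let $\eta\to0$ and then $m\to\infty$. We obtain $d_2+d_3\le\frac12<\frac23$. ∎

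## V. Conclusion

For the Gaussian channels of Section II, degraded message sets and unlimited unidirectional destination cooperation give the same sum capacity to within a constant gap. Their capacity regions agree to within a factor and a per-user gap that are logarithmic in $K$. The factor is necessary, up to $O(\log\log K)$.

Two questions remain open. The first is the exact order of $\rho^*(K)$. The second is whether $\mathcal D_{\rm UDC}\subseteq\mathcal D_{\rm DMS}$ always holds, since all of our separating examples favor message sharing.

## Appendix A
## The Outer Bounds

Write $S=\{k_1<\dots<k_m\}$, $A_i=\{k_1,\dots,k_i\}$ and $k_{m+1}=K+1$. Let $\epsilon_n\to0$ denote the term from Fano's inequality.

**The IC-DMS:** We apply the nested side-information argument of [4] to the set $S$. For each $i$,
$$n(R_{k_i}-\epsilon_n)\le I(W_{k_i};Y_{A_i}|W_{<k_i})\le h(Y_{A_i}|W_{<k_i})-h(Y_{A_i}|W_{<k_{i+1}}).$$
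Summing over $i$ and regrouping gives
$$n(R(S)-m\epsilon_n)\le\sum_i\big[h(Y_{k_i}|Y_{A_{i-1}},W_{<k_i})-h(Z_{k_i})\big].$$
Fix $k=k_i$. The messages $W_{<k}$ determine $X_{<k}$, whose contribution can be removed from all outputs. Next subtract from $Y_k$ any combination $\sum_{l\in A_{i-1}}\mu_lY_l$. The total input power is at most $KP$, so the $i$th bracket is at most
$$\frac n2\log\Big(1+\|\mu\|^2+KP\,\big\|\Pi_k\big(\mathbf h_k-\textstyle\sum_l\mu_l\mathbf h_l\big)\big\|^2\Big).$$
Least squares gives
$$\min_\mu\Big\{\|\mu\|^2+P\big\|\Pi_k\big(\mathbf h_k-\textstyle\sum_l\mu_l\mathbf h_l\big)\big\|^2\Big\}=s_k(S).$$
Thus the bracket is at most $n(g_k(S)+\frac12\log K)$, which proves (4).

**The IC-UDC:** Let $Y^{(i)}=\sum_{l\in A_i}\mathbf h_lX_l+Z$. Reveal all inputs outside $A_i$ to receiver $k_i$. Then
$$n(R_{k_i}-\epsilon_n)\le h\big(Y^{(i)}_{\ge k_i}\big)-h\big(Y^{(i-1)}_{\ge k_i}\big). \tag{22}$$
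The sum of the right-hand sides equals
$$\sum_ih\big(Y^{(i)}_{k_i},\dots,Y^{(i)}_{k_{i+1}-1}\,\big|\,Y^{(i)}_{\ge k_{i+1}}\big)-h(Z_{\ge k_1}).$$
The inputs are independent, so their time-averaged covariance is at most $PI$. In each conditional entropy, subtract the linear least-squares estimate designed for i.i.d. $\mathcal N(0,P)$ inputs, and apply the Gaussian maximum-entropy bound. This shows that those inputs maximize all the terms simultaneously. For those inputs, the right-hand side of (22) equals $ng_{k_i}(S)$. Hence $R(S)\le f(S)$. ∎

## Appendix B
## Probability of Error Analysis

The map from $(U_k)$ to $(\hat Y_k)$ is a discrete memoryless channel with finite alphabets. We use the covering and packing lemmas of [20, Ch. 3]. Draw $Q^n$ i.i.d. and reveal it to all terminals. It is fixed together with the codebooks after averaging.

**The IC-DMS:** For user $k$, generate $2^{nR_k}$ bins, each containing $2^{n(I(V_k;V_{<k}|Q)+\epsilon)}$ sequences drawn from $\prod p(v_k|q)$. For $k=1,2,\dots$ in turn, select from bin $W_k$ a sequence jointly typical with $Q^n$ and the sequences already selected. By the covering lemma, all selections succeed with probability tending to 1.

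For each $k$, the map $(U_1,\dots,U_k)\mapsto(V_1,\dots,V_k)$ is a bijection. Thus sender $j$ can compute $U_1^n,\dots,U_j^n$ from its messages. By (5), it needs nothing more.

Receiver $k$ looks for the unique bin containing a sequence jointly typical with $(Q^n,\hat Y_k^n)$. The selected sequence is typical with high probability. Given $Q^n$, the sequences in the other bins are independent of $\hat Y_k^n$. By the packing lemma, decoding succeeds for small $\epsilon$ if
$$R_k<I(V_k;\hat Y_k|Q)-I(V_k;V_{<k}|Q)=H(V_k|V_{<k},Q)-H(V_k|\hat Y_k,Q).$$
By the bijection and conditional independence, $H(V_k|V_{<k},Q)=H(U_k|Q)$. The bound therefore equals $r_k$. A user with $r_k\le0$ has a single bin and does not decode.

**The IC-UDC:** For user $k$, draw $2^{nR_k}$ codewords from $\prod p(u_k|q)$. The inputs have the required joint law, because the $U_k$ are independent given $Q$. Receiver $k$ can form $\hat Y_j^n$ for every $j\ge k$, and it decodes these users in decreasing order of $j$. By the packing lemma, the step for user $j$ succeeds if
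$$R_j<H(U_j|Q)-H(U_j|\hat Y_j,U_{>j},Q).$$
This bound is at least $r_j$, since $U_j$ is a function of $(V_j,U_{>j})$. A user with $r_j\le0$ has a single codeword, known to all receivers. ∎

## Appendix C
## Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* The data processing inequality $I(A;A+B+C)\le I(A;A+B)$ reads
$$H(A+B+C)+H(B)\le H(A+B)+H(B+C).$$
Together with $H(A+C)\le H(A+B+C)$, this gives the first inequality in (13). Exchanging $A$ and $B$ gives the second.

If $F$ is a function of $G$ and also a function of $G'$, submodularity gives
$$H(F)+H(G,G')\le H(G)+H(G').$$
Let $B,B',B''$ be independent copies, let $G=(B,B')$, and let $\delta=D(B,B)$. Taking $F=B-B'$ and $G'=(B+B'',B'+B'')$ yields
$$H(B-B')\le H(B)+2\delta.$$
Taking $F=B+2B'$ and $G'=(B+B'+B'',B'-B'')$ yields
$$H(B+2B')\le H(B+B'+B'')+H(B'-B'')-H(B)\le H(B)+4\delta.$$
So $D(B,2B)\le4\delta$. Multiplication by 2 is injective, and hence $D(2^iB,2^{i+1}B)=D(B,2B)$. Now (14) follows from the first inequality in (13).

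For (15), let $C_i$ be a sum of $2^i$ independent copies of $B$. Then
$$\sum_{i=0}^{m-1}D(C_i,C_i)=H(C_m)-H(B),$$
so some $i<m$ has $D(C_i,C_i)\le H(C_m)/m$. For this $i$, (13) and (14) give
$$D(A,2^jB)\le D(A,2^jC_i)\le D(A,C_i)+D(C_i,2^jC_i)\le2^mD(A,B)+\frac{4j}mH(C_m).\quad ∎$$

*Proof of Lemma 3:* Choose a large $P$ and a reliable code of large length $n$ whose normalized rates are close to $d$. Put $N=\frac n2\log P$, and let $\bar X_k=\lfloor X_k\rfloor$ coordinatewise.

Each coordinate of $Y-\bar Y$ is Gaussian noise plus a term bounded by a constant depending only on $\mathbf H$. Therefore, for some $c=c(\mathbf H)$,
$$I(W_k;Y_{\ge k}|\bar Y_{\ge k})\le h(Y_{\ge k}-\bar Y_{\ge k})-h(Z_{\ge k})\le nc.$$
Fano's inequality and data processing give
$$n(R_k-\epsilon_n)\le I(\bar X_k;\bar Y_{\ge k})+nc,$$
which implies (16) for large $P$.

A combination of the stated kind has average power at most $(\sqrt P+1)^2/\eta^2$. By the maximum-entropy bound, its entropy is at most $N+nc'(\eta)$. For large $P$, this is at most $N(1+\eta)$. ∎

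## References

[1] H.-Y. Chu, "On the achievable rate regions for a class of cognitive radio channels: Interference channel with degraded message sets with unidirectional destination cooperation," arXiv preprint, Apr. 2010.

[2] W. Wu, S. Vishwanath, and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, 2007.

[3] S. Rini, D. Tuninetti, and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806.

[4] D. Maamari, D. Tuninetti, and N. Devroye, "Approximate sum-capacity of K-user cognitive interference channels with cumulative message sharing," arXiv:1301.6198.

[5] V. M. Prabhakaran and P. Viswanath, "Interference channels with source cooperation," arXiv:0905.3109.

[6] V. M. Prabhakaran and P. Viswanath, "Interference channels with destination cooperation," arXiv:0907.2702.

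[7] I.-H. Wang and D. N. C. Tse, "Interference mitigation through limited transmitter cooperation," arXiv:1004.5421.

[8] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. Inf. Theory*, 2003; S. Vishwanath, N. Jindal, and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *ibid.*, 2003.

[9] H. Weingarten, Y. Steinberg, and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[10] A. Raja, V. M. Prabhakaran, and P. Viswanath, "Reciprocity in linear deterministic networks under linear coding," arXiv:0907.1432.

[11] V. Ntranos, M. A. Maddah-Ali, and G. Caire, "On uplink-downlink duality for cellular IA," arXiv:1407.3538.

[12] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, 2006.

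[13] S. Riis, "Reversible and irreversible information networks," *IEEE Trans. Inf. Theory*, 2007.

[14] G. Bresler, A. Parekh, and D. N. C. Tse, "The approximate capacity of the many-to-one and one-to-many Gaussian interference channels," *IEEE Trans. Inf. Theory*, 2010.

[15] R. Etkin and E. Ordentlich, "On the degrees-of-freedom of the K-user Gaussian interference channel," arXiv:0901.1695.

[16] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[17] V. R. Cadambe, S. A. Jafar, and S. Shamai, "Interference alignment on the deterministic channel and application to fully connected Gaussian interference networks," *IEEE Trans. Inf. Theory*, 2009.

[18] I. Z. Ruzsa, "Sumsets and entropy," *Random Structures & Algorithms*, 2009.

[19] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

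[20] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011.

[21] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, 2003.

[22] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.
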